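\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\II}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Tmix}{T_{\mathrm{mix}}}
\newcommand{\PGD}{P_{\mathrm{GD}}}

\title{A Short Proof of Rapid Mixing for the Critical Hardcore Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hardcore model gives each independent set $\sigma$ of a graph the weight $\lambda^{|\sigma|}$. On graphs of maximum degree $\Delta$, sampling from it changes from easy to hard at a threshold $\lambda_c(\Delta)$. Chen and Jiang proved that at this threshold the Glauber dynamics on an $n$-vertex graph mixes in $O(n^{4+4/(\Delta-2)}\log\Delta)$ steps. We give a short, self-contained proof of their theorem by two inductions over induced subgraphs. The first obtains the optimal $\ell_\infty$-spectral independence constant from one application of the AM--GM inequality. The second converts it into a Poincar\'e inequality by differentiating in $\lambda$. The proof needs no self-avoiding walk tree, no localization scheme, and no mixing result at small fugacity. The only result quoted is the textbook bound on the mixing time in terms of the spectral gap.
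\end{abstract}

\section{Introduction}

The \emph{hardcore model} describes a gas whose particles sit on the vertices of a graph and may not be adjacent. Let $G=(V,E)$ be a graph with $n$ vertices, and write $\II(G)$ for its family of independent sets. At \emph{fugacity} $\lambda>0$, the \emph{Gibbs distribution} and the \emph{partition function} are
\[
\mu_{G,\lambda}(\sigma)=\frac{\lambda^{|\sigma|}}{Z_{G,\lambda}}\quad(\sigma\in\II(G)),
\qquad
Z_{G,\lambda}=\sum_{\sigma\in\II(G)}\lambda^{|\sigma|}.
\]

For graphs of maximum degree $\Delta\ge3$, the complexity of the model is governed by the uniqueness threshold of the infinite $\Delta$-regular tree,
\[
\lambda_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^{\Delta}}.
\]
For fixed $\Delta$ and $\lambda$, approximate counting and sampling take polynomial time below the threshold \cite{Wei06}. Above it they do not, unless $\mathsf{NP}=\mathsf{RP}$ \cite{Sly10,SS12,GSV16}.

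The standard sampler is the \emph{Glauber dynamics} $\PGD$. One step chooses a uniformly random vertex $v$ and removes it from the current set if it is present. Then, provided no neighbor of $v$ is in the set, it inserts $v$ with probability $\lambda/(1+\lambda)$. This chain is irreducible and reversible for $\mu_{G,\lambda}$. Its \emph{mixing time} $\Tmix(\PGD)$ is the least $t$ such that, from every initial state, the law after $t$ steps is within total variation distance $1/4$ of $\mu_{G,\lambda}$.

The spectral independence method of Anari, Liu, and Oveis Gharan \cite{ALO20} led to $O(n\log n)$ mixing at any fixed relative distance below the threshold \cite{CLV21,CFYZ22,CE22}. At the threshold itself, Chen, Chen, Yin, and Zhang \cite{CCYZ25} gave the first polynomial bound, and Chen and Jiang \cite[Theorem~1.1]{CJ26} lowered it to $O(n^{4+4/(\Delta-2)}\log\Delta)$. Polynomial mixing at criticality was then extended to antiferromagnetic two-spin systems \cite{CJM26}. Recently, Ju, Liu, and Yin \cite{JLY26} reached $\tilde O(n(n/\Delta)^{1+1/(\Delta-2)})$. They combine a third-order analysis of the tree recursion, new covariance estimates, and a log-Sobolev criterion. All of these proofs at criticality go through self-avoiding walk trees and field dynamics. A short Bochner-type argument \cite{GJM26} avoids both, but on $\Delta$-regular bipartite graphs it requires $\lambda<1/(\Delta-1)$ and so stops below $\lambda_c(\Delta)$.

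In this paper we give an elementary proof of the theorem of Chen and Jiang. It yields a slightly better dependence on $\Delta$ than theirs, though not the stronger bound of \cite{JLY26}.

\begin{theorem}\label{thm:main}
Let $G$ have $n$ vertices and maximum degree $\Delta\ge3$, and let $\lambda=\lambda_c(\Delta)$. Then, with an absolute implied constant,
\[
\Tmix(\PGD)=O\left(n^2\,(n/\Delta)^{2+\frac{4}{\Delta-2}}\log\Delta\right).
\]
In particular, $\Tmix(\PGD)=O\bigl(n^{4+\frac{4}{\Delta-2}}\log\Delta\bigr)$.
\end{theorem}

As in \cite{CCYZ25,CJ26}, we bound influences at every subcritical fugacity and integrate, switching to a trivial bound near the threshold. Both halves of this plan become short inductions.

For the influences, \cite{CJ26} passes to self-avoiding walk trees and uses the contraction analysis of \cite{CLV20} to know that a supremum over trees is finite. It then solves an optimization problem for that supremum, and estimates the resulting fixed point by a concavity argument. We stay on the graph and prove two bounds, each of which gives the other at the next step of an induction (Section~\ref{sec:SI}). The fixed point serves as the variable of integration, so it need not be estimated.

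To pass from influences to mixing, \cite{CJ26} imports a criterion from \cite{CCYZ25}, which uses a localization scheme to reduce to fugacity at most $1/(2\Delta)$. We instead differentiate both sides of the Poincar\'e inequality in $\lambda$. The result is a sum of Poincar\'e inequalities on smaller graphs, plus one term that the influences control (Section~\ref{sec:poincare}).

\begin{remark}[Origin of the ideas]
The contribution here lies in the proofs, and the intermediate statements are essentially known. Theorem~\ref{thm:SI} is due to \cite{CJ26}. Our induction grew out of their argument, which treats two levels of a tree at once and also uses AM--GM. The tight bound was extended to two-spin systems in \cite{CJM26} by means of a control function, and our induction hypothesis is an explicit device in the same spirit. Lemma~\ref{lem:rec} combines Weitz's telescoping product \cite{Wei06} with a graph form of the influence recursion of \cite{CLV20}; compare also the recursive couplings of \cite{CF24}. Inequalities like Proposition~\ref{prop:PI} come from the analysis of field dynamics \cite{CFYZ21,CE22,CCYZ25}, and the closest is in \cite{CCC25}. Lemma~\ref{lem:dual} is the standard step from spectral independence to what that literature calls spectral stability. Our induction replaces the stochastic process to which this step is usually applied.
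\end{remark}

\section{Preliminaries}

Fix $G=(V,E)$ with $n$ vertices and maximum degree $\Delta=d+1\ge3$. For $U\subseteq V$, let $\II_U$, $Z_U$, and $\mu_U$ be the independent sets, partition function, and Gibbs distribution of the induced subgraph $G[U]$. The fugacity is suppressed in this notation. We write $S+v$ and $S-v$ for adding and removing an element, and $\sigma_v$ for the indicator of $v\in\sigma$. For $v\in U$, let $U^v$ be $U$ with $v$ and all its neighbors removed.

Let $\sigma\sim\mu_U$. Given $\sigma_v=0$, the set $\sigma$ has law $\mu_{U-v}$. Given $\sigma_v=1$, the set $\sigma-v$ has law $\mu_{U^v}$. The probability that $v$ is occupied is
\begin{equation}\label{eq:p}
p(U,v)=\frac{\lambda Z_{U^v}}{Z_U}=1-\frac{Z_{U-v}}{Z_U}.
\end{equation}
Let $m_U\in\R^V$ be the vector with entries $p(U,v)$ on $U$ and $0$ elsewhere.

\subsection{Spectral independence}

\begin{definition}[Influence, \cite{ALO20}]
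For $v\in U$ and $w\in V$, set
\[
\Psi_U(v,w)=\mu_U(\sigma_w=1\mid\sigma_v=1)-\mu_U(\sigma_w=1\mid\sigma_v=0).
\]
\end{definition}

With $e_v$ the $v$th standard basis vector, the description of the conditional laws above gives
\begin{equation}\label{eq:row}
\Psi_U(v,\cdot)=e_v+m_{U^v}-m_{U-v}.
\end{equation}

\begin{definition}[$\ell_\infty$-spectral independence constant]
Set
\[
\Phi(U,v)=\|\Psi_U(v,\cdot)\|_1,
\qquad
K(\lambda)=\max_{v\in U\subseteq V}\Phi(U,v).
\]
\end{definition}

Pinning spins leaves a hardcore model on an induced subgraph, so this agrees with the usual definition as a maximum over pinnings. The function $K$ is continuous on $(0,\infty)$, being a maximum of finitely many continuous functions. By \eqref{eq:p}, every entry of every $m_U$ lies in $[0,\lambda]$. Together with \eqref{eq:row} and $\Psi_U(v,v)=1$, this gives the trivial bound
\begin{equation}\label{eq:trivial}
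0\le K(\lambda)-1\le n\lambda.
\end{equation}

\subsection{Mixing via spectral independence}

The next proposition bounds the Poincar\'e constant at one fugacity by the influences at all smaller ones. It is proved in Section~\ref{sec:poincare}. The integral in it converges by \eqref{eq:trivial}.

\begin{proposition}[Poincar\'e inequality]\label{prop:PI}
For every $\lambda>0$ and $f:\II_V\to\R$,
\[
\Var_{\mu_V}(f)\le C(\lambda)\;\E_{\sigma\sim\mu_V}\sum_{w\in\sigma}\bigl(f(\sigma)-f(\sigma-w)\bigr)^2,
\quad\text{where}\quad
C(\lambda)=\exp\left(\int_0^\lambda\frac{K(t)-1}{t}\,\dd t\right).
\]
\end{proposition}

We combine it with the usual spectral gap bound.

\begin{fact}[{\cite[Theorem~12.4 and Chapter~13]{LP17}}]\label{fact:gap}
Let $P$ be a finite irreducible Markov chain that is reversible for $\mu$ and has nonnegative eigenvalues. Let
\[
\mathcal E_P(f)=\frac12\sum_{\sigma,\tau}\mu(\sigma)P(\sigma,\tau)\bigl(f(\sigma)-f(\tau)\bigr)^2.
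\]
If $\Var_\mu(f)\le R\,\mathcal E_P(f)$ for all $f$, then $\Tmix(P)\le\lceil R\log(4/\min_\sigma\mu(\sigma))\rceil$.
\end{fact}

The eigenvalues of $\PGD$ are nonnegative because it is an average of conditional expectations, which are orthogonal projections in $L^2(\mu_V)$. Its nontrivial transitions join pairs $\{\sigma,\sigma-w\}$ with $w\in\sigma$, and $\PGD(\sigma,\sigma-w)=\frac1{n(1+\lambda)}$. Hence
\begin{equation}\label{eq:dirichlet}
\mathcal E_{\PGD}(f)=\frac{1}{n(1+\lambda)}\,\E_{\sigma\sim\mu_V}\sum_{w\in\sigma}\bigl(f(\sigma)-f(\sigma-w)\bigr)^2.
\end{equation}

\subsection{Establishing spectral independence}

To bound $\Phi(U,v)$, we delete $v$ and then its neighbors one at a time.

\begin{lemma}[Deletion recursion]\label{lem:rec}
Let $v\in U$ have neighbors $u_1,\dots,u_k$ in $U$, and let $U_i=U\setminus\{v,u_1,\dots,u_{i-1}\}$. Write $p=p(U,v)$, $p_i=p(U_i,u_i)$, and $\Phi_i=\Phi(U_i,u_i)$. Then each $u_i$ has at most $d$ neighbors in $U_i$, and
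\[
\frac{p}{1-p}=\lambda\prod_{i=1}^k(1-p_i),
\qquad
\Phi(U,v)\le1+\sum_{i=1}^kp_i\Phi_i.
\]
\end{lemma}

\begin{proof}
The degree bound holds because $v\notin U_i$. We have $U_1=U-v$, $U_{i+1}=U_i-u_i$, and $U_{k+1}=U^v$. By \eqref{eq:p}, $p/(1-p)=\lambda Z_{U_{k+1}}/Z_{U_1}$ and $1-p_i=Z_{U_{i+1}}/Z_{U_i}$, which proves the identity.

Conditioning $\mu_{U_i}$ on the spin of $u_i$ gives $m_{U_i}=m_{U_{i+1}}+p_i\Psi_{U_i}(u_i,\cdot)$. Summing over $i$ and using \eqref{eq:row}, we get
\[
\Psi_U(v,\cdot)=e_v-\sum_{i=1}^kp_i\Psi_{U_i}(u_i,\cdot).
\]
Now take $\ell_1$ norms.
\end{proof}

\section{Optimal \texorpdfstring{$\ell_\infty$}{l-infinity}-Spectral Independence}\label{sec:SI}

We parametrize the fugacity as
\begin{equation}\label{eq:param}
\lambda=\frac{\hat x}{(1-\hat x)^{\Delta}}.
\end{equation}
Equivalently, $\hat x$ is the fixed point of the tree recursion: $\frac{\hat x}{1-\hat x}=\lambda(1-\hat x)^d$. As $\hat x$ increases from $0$ to $1/d$, the fugacity increases from $0$ to $d^d/(d-1)^{d+1}=\lambda_c(\Delta)$.

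\begin{theorem}[Upper bound]\label{thm:SI}
If $0<\hat x<1/d$ and $\lambda$ is given by \eqref{eq:param}, then
\[
K(\lambda)\le1+\frac{\Delta\hat x}{1-d\hat x}=\frac{1+\hat x}{1-d\hat x}.
\]
\end{theorem}

We first deduce the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $y=d\hat x\in(0,1]$. Since $(1-\hat x)^\Delta\ge(1-1/d)^d(1-1/d)\ge\frac14\cdot\frac12$, we have $\hat x\le\lambda\le8\hat x$. Logarithmic differentiation of \eqref{eq:param} gives
\begin{equation}\label{eq:jac}
\frac{\dd\log\lambda}{\dd y}=\frac{d(1+y)}{(d-y)\,y}\le\frac{2d}{(d-1)\,y}.
\end{equation}
Let $M=8n/\Delta\ge1$. For $y<1$, Theorem~\ref{thm:SI} and \eqref{eq:trivial} give
\[
0\le K(\lambda)-1\le\frac{\Delta y}{d}\min\left\{\frac1{1-y},\,M\right\}.
\]
Write $\rho=\frac{2\Delta}{d-1}=2+\frac4{\Delta-2}\le6$. Multiplying the last two displays and integrating, we obtain
\[
\log C(\lambda_c)\le\rho\int_0^1\min\left\{\frac1{1-y},\,M\right\}\dd y=\rho\,(1+\log M).
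\]

Now let $\lambda=\lambda_c$, so that $1/d\le\lambda\le8/d\le4$. By Proposition~\ref{prop:PI} and \eqref{eq:dirichlet}, Fact~\ref{fact:gap} applies with $R=5n(\mathrm{e}M)^\rho=O(n(n/\Delta)^\rho)$. Every independent set $\sigma$ satisfies
\[
\frac1{\mu_V(\sigma)}\le\frac{(1+\lambda)^n}{\lambda^{|\sigma|}}\le\max\{1+\lambda,\,1+1/\lambda\}^n\le(2\Delta)^n.
\]
Therefore $\Tmix(\PGD)=O(n^2(n/\Delta)^\rho\log\Delta)$.
\end{proof}

\subsection{Upper bound}

The proof of Theorem~\ref{thm:SI} rests on one inequality.

\begin{lemma}\label{lem:amgm}
In the setting of Lemma~\ref{lem:rec}, suppose that $k\le d$ and that \eqref{eq:param} holds with $0<\hat x<1$. Let $s=\sum_ip_i$. Then $p\,(1-d\hat x+s)\le\hat x$.
\end{lemma}

\begin{proof}
Set $p_i=0$ for $k<i\le d$, and let $z=1-\Delta\hat x+s$. The $\Delta$ numbers $z,1-p_1,\dots,1-p_d$ have average $1-\hat x$. Thus
\[
\frac{p}{1-p}\,z=\lambda z\prod_{i=1}^d(1-p_i)\le\lambda(1-\hat x)^\Delta=\hat x,
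\]
where the inequality is AM--GM if $z\ge0$ and is trivial otherwise. Rearranging gives $p(z+\hat x)\le\hat x$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:SI}]
Let $L=1/(1-d\hat x)$. We show by induction on $|U|$ that whenever $v\in U$ has at most $d$ neighbors in $U$,
\begin{equation}\label{eq:invariant}
\Phi(U,v)\le L
\qquad\text{and}\qquad
p(U,v)\,\Phi(U,v)\le\hat xL.
\end{equation}
Apply Lemma~\ref{lem:rec}. All the pairs $(U_i,u_i)$ satisfy \eqref{eq:invariant} by induction; when $|U|=1$ there are none. Their second bound gives
\[
\Phi(U,v)\le1+d\hat xL=L.
\]
Their first bound, followed by Lemma~\ref{lem:amgm}, gives
\[
p\,\Phi(U,v)\le p\,(1+sL)=p\,(1-d\hat x+s)\,L\le\hat xL.
\]
This proves \eqref{eq:invariant}. For an arbitrary $v\in U$ there are at most $\Delta$ pairs $(U_i,u_i)$, and \eqref{eq:invariant} applies to each. Hence $\Phi(U,v)\le1+\Delta\hat xL$.
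\end{proof}

\begin{remark}
Chen and Jiang show that regular trees attain this constant in the limit. They also state the bound in terms of the slack $\delta=1-\lambda/\lambda_c$. We do not need that form, but it follows at once. Integrating \eqref{eq:jac} over $[y,1]$ and applying Bernoulli's inequality gives $1-\delta\ge y^{2d/(d-1)}\ge1-\frac{2d}{d-1}(1-y)$. So $K(\lambda)\le\frac{1+1/d}{1-y}\le\frac2\delta\bigl(1+\frac2{d-1}\bigr)$.
\end{remark}

\section{Proof of Proposition~\ref{prop:PI}}\label{sec:poincare}

Influences enter through the following consequence of the Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:dual}
For $f:\II_U\to\R$ and $v\in U$, let $a_v=\E_{\mu_U}[f\mid\sigma_v=1]-\E_{\mu_U}[f]$. Then
\[
\sum_{v\in U}p(U,v)\,a_v^2\le K(\lambda)\Var_{\mu_U}(f).
\]
\end{lemma}

\begin{proof}
Call the left side $Q$, write $p_v=p(U,v)$, and let $g(\sigma)=\sum_{v\in U}a_v\sigma_v$. Since $\Cov(f,\sigma_v)=p_va_v$, we have $\Cov(f,g)=Q$. Since $\Cov(\sigma_v,\sigma_w)=p_v(1-p_v)\Psi_U(v,w)$ and $|a_va_w|\le(a_v^2+a_w^2)/2$, we also have
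\[
\Var(g)\le\sum_{v\in U}a_v^2\sum_{w\in U}|\Cov(\sigma_v,\sigma_w)|\le K(\lambda)\,Q.
\]
Thus $Q^2\le\Var(f)\Var(g)\le K(\lambda)\,Q\Var(f)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:PI}]
For $U\subseteq V$ and a fixed $f:\II_U\to\R$, let $\bar f=\E_{\mu_U}[f]$, which depends on $\lambda$. Define
\[
A_{U,f}(\lambda)=\sum_{\sigma\in\II_U}\lambda^{|\sigma|}\bigl(f(\sigma)-\bar f\bigr)^2,
\qquad
D_{U,f}(\lambda)=\sum_{\sigma\in\II_U}\sum_{w\in\sigma}\lambda^{|\sigma|-1}\bigl(f(\sigma)-f(\sigma-w)\bigr)^2.
\]
We prove by induction on $|U|$ that
\begin{equation}\label{eq:goal}
\frac{A_{U,f}(\lambda)}{\lambda C(\lambda)}\le D_{U,f}(\lambda)
\qquad\text{for all $f$ and all $\lambda>0$.}
\end{equation}
The proposition is the case $U=V$, multiplied by $\lambda C(\lambda)/Z_V$. For $U=\emptyset$ both sides vanish.

Let $U\ne\emptyset$. For $v\in U$, the map $\tau\mapsto\tau+v$ is a bijection from $\II_{U^v}$ to the sets in $\II_U$ that contain $v$. Put $f^v(\tau)=f(\tau+v)$. Differentiating $D_{U,f}$ in $\lambda$ produces a factor $|\sigma|-1$, which counts the vertices $v\in\sigma-w$. Therefore
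\begin{equation}\label{eq:D}
D_{U,f}'=\sum_{v\in U}D_{U^v,f^v}.
\end{equation}
When we differentiate $A_{U,f}$, the term containing the derivative of $\bar f$ vanishes, because $\sum_\sigma\lambda^{|\sigma|}(f(\sigma)-\bar f)=0$. In the other term, the factor $|\sigma|$ counts the vertices $v\in\sigma$. With $a_v=\E_{\mu_{U^v}}[f^v]-\bar f$ as in Lemma~\ref{lem:dual}, we get
\begin{equation}\label{eq:A}
\begin{aligned}
A_{U,f}'
&=\sum_{v\in U}\sum_{\tau\in\II_{U^v}}\lambda^{|\tau|}\bigl(f^v(\tau)-\bar f\bigr)^2\\
&=\sum_{v\in U}\bigl(A_{U^v,f^v}+Z_{U^v}a_v^2\bigr)
\;\le\;\sum_{v\in U}A_{U^v,f^v}+\frac{K}{\lambda}\,A_{U,f}.
\end{aligned}
\end{equation}
The second equality centers each $f^v$ at its own mean. The inequality is Lemma~\ref{lem:dual}, since $Z_{U^v}=p(U,v)Z_U/\lambda$ and $A_{U,f}=Z_U\Var_{\mu_U}(f)$.

By the definition of $C$, we have $(\lambda C)'=KC$. Using \eqref{eq:A}, the induction hypothesis, and \eqref{eq:D} in turn,
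\[
\left(\frac{A_{U,f}}{\lambda C}\right)'
=\frac{A_{U,f}'-\frac K\lambda A_{U,f}}{\lambda C}
\le\sum_{v\in U}\frac{A_{U^v,f^v}}{\lambda C}
\le\sum_{v\in U}D_{U^v,f^v}
=D_{U,f}'.
\]
So the difference $A_{U,f}/(\lambda C)-D_{U,f}$ is nonincreasing on $(0,\infty)$.

It remains to let $\lambda\downarrow0$. The mean minimizes the mean squared deviation, so
\[
A_{U,f}(\lambda)\le\sum_{\sigma\in\II_U}\lambda^{|\sigma|}\bigl(f(\sigma)-f(\emptyset)\bigr)^2=\lambda D_{U,f}(0)+O(\lambda^2),
\]
where $D_{U,f}(0)=\sum_{w\in U}(f(\{w\})-f(\emptyset))^2$ is the constant term of the polynomial $D_{U,f}$. Since $C\ge1$, the limit of the difference at $0$ is at most $0$. This proves \eqref{eq:goal}.
\end{proof}

\end{document}
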